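\documentclass[10pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,enumerate}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\E}{\mathsf{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\si}{\sigma}
\newcommand{\ka}{\kappa}
\newcommand{\la}{\lambda}
\newcommand{\ga}{\gamma}
\newcommand{\vp}{\varepsilon}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title[Non-degeneracy of consistent rank correlations]
{On the Non-degeneracy of Consistent Rank Correlations and Pattern Frequencies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Hoeffding's $D$, Blum--Kiefer--Rosenblatt coefficient, Bergsma--Dassios sign covariance, permutation pattern, asymptotic variance, non-degeneracy}

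\begin{abstract}
Hoeffding's $D$, the Blum--Kiefer--Rosenblatt $R$ and the Bergsma--Dassios $\tau^*$ are degenerate $U$-statistics when the continuous random variables $X$ and $Y$ are independent. For $D$ and $R$ we prove the converse for every distribution with a density, with no condition on its support or smoothness. It is even enough that the conditional distributions of $Y$ given $X$ have no atoms. For $\tau^*$ we prove the converse when the copula has a bounded density near one side of the unit square. We also prove it for distributions with a density that are quadrant dependent or whose conditional supports are finite unions of intervals. All three converses can fail when the conditional distributions consist of atoms, however small. Under the same boundedness condition, the frequency of every permutation pattern of length at least two is non-degenerate.
\end{abstract}

\maketitle

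\section{Introduction}\label{intro}
Suppose that $X$ and $Y$ have continuous distribution functions $F_X$ and $F_Y$. The behavior of any rank statistic is determined by the distribution $\mu$ of $(U,V):=(F_X(X),F_Y(Y))$, a measure on $[0,1]^2$ with uniform marginals. Write $S$ for its support and $\la_k$ for the $k$-dimensional Lebesgue measure, and put
$$G(u,v):=\mu\big([0,u]\times[0,v]\big)-uv.$$
This function is $1$-Lipschitz in each variable and vanishes on the boundary of the square. It vanishes identically iff $X$ and $Y$ are independent.

Let $\mu_u$ be the conditional distribution of $V$ given $U=u$, let $S_u$ be its support, and let
$$A:=\{u\in(0,1)\colon \mu_u\text{ has no atoms}\}.$$
Almost surely $X$ is a function of $U$ and $Y$ is a function of $V$. Hence $\la_1(A)$ is the probability that the conditional distribution of $Y$ given $X$ has no atoms, and $\la_1(A)=1$ whenever $(X,Y)$ has a density. We say that $\mu$ is \emph{bounded near a side} if it has a bounded density on some strip along one of the four sides of the square. Outside that strip $\mu$ may be arbitrary.

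The rank correlations of Hoeffding \cite{hoD}, of Blum, Kiefer and Rosenblatt \cite{bkr}, and of Bergsma and Dassios \cite{bd} (see also Yanagimoto \cite{ya}) are
$$D:=\int G^2\,d\mu,\qquad R:=\int G^2\,d\la_2,\qquad \tau^*=12(D+2R).$$
Unlike Kendall's $\tau$ and Spearman's $\rho$, they are positive for every dependent distribution with a density. To define their sample versions, take independent points $Z_i=(U_i,V_i)$ with distribution $\mu$. Let $\psi(s;x,x'):=\ind\{x\le s\}-\ind\{x'\le s\}$ and
$$\Psi(s,t):=\tfrac14\,\psi(s;U_1,U_2)\,\psi(t;V_1,V_2)\,\psi(s;U_3,U_4)\,\psi(t;V_3,V_4),$$
so that $\E\Psi(s,t)=G(s,t)^2$. Then $D_n$ and $R_n$ are the $U$-statistics obtained by symmetrizing the kernels $\Psi(U_5,V_5)$ and $\Psi(U_5,V_6)$. For $n\ge6$, the Bergsma--Dassios $U$-statistic is almost surely $\tau^*_n=12(D_n+2R_n)$; this is \cite[(6.1)]{dhs} in our normalization. All three statistics are invariant under the symmetries of the square.

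Let $\ka_n$ be any $U$-statistic with a bounded kernel $\phi(Z_1,\dots,Z_k)$ and mean $\ka$. By Hoeffding's theorem \cite{ho}, $\sqrt n(\ka_n-\ka)$ converges in distribution to $N(0,\si_\ka^2)$, where
\begin{equation}\label{eq:si}
\si_\ka^2=\int h_\ka^2\,d\mu,\qquad h_\ka(z):=\sum_{i=1}^k\big(\E(\phi\mid Z_i=z)-\ka\big).
\end{equation}
Under independence $\si_D=\si_R=\si_{\tau^*}=0$, and the three statistics have non-normal limits on the scale $1/n$ \cite{hoD,bkr,nwd}. Under dependence, normal confidence intervals and power calculations require $\si_\ka^2>0$. The question is thus whether dependence implies non-degeneracy.

Pinelis \cite{pi} proved that Kendall's and Spearman's statistics are non-degenerate if $S$ contains the vertices and an interior point of a rectangle, and hence for every distribution with a density. His argument rests on the fact that the mixed differences of $h_\tau$ and $h_\rho$ have one sign, a property which $h_D$, $h_R$ and $h_{\tau^*}$ lack. For the latter statistics, the strongest result we know is due to Nandy, Weihs and Drton \cite[Theorem~3.4]{nwd}: $\si_{\tau^*}^2>0$ if $X$ and $Y$ are dependent and have a continuous density whose support is a product of two intervals. They evaluate the mixed derivative of $h_{\tau^*}$ at an extremum of $G$, and the assumption on the support ensures that this extremum lies in $S$.

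We settle the question for $D$ and $R$ whenever $\la_1(A)=1$, and so for all densities: each of the two statistics is degenerate iff $X$ and $Y$ are independent (Theorems~\ref{th:D} and~\ref{th:R}). For $\tau^*$ we obtain the same equivalence for every $\mu$ that is bounded near a side, whatever its support (Theorem~\ref{th:bounded}), and for unbounded densities under a finiteness condition (Theorem~\ref{th:finite}). The case of $\tau^*$ with an arbitrary unbounded density remains open.

Kendall's statistic is an affine function of the frequency of the pattern $12$. We show that the frequency of every pattern of length at least two is non-degenerate if $\mu$ is bounded near a side (Theorem~\ref{th:pattern}). For $\mu=\la_2$ this is due to B\'ona \cite{bo}; see also Janson, Nakamura and Zeilberger \cite{jnz}, the related results of F\'eray and Kammoun \cite{fk} on conjugacy classes, and the survey \cite{bfw}. Since none of these results needs smoothness, they apply to compact classes of distributions and give uniform normal approximations (Corollary~\ref{cor:unif}).

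\section{Hoeffding's $D$}
The first steps are common to the three correlations. Fix $a,b\ge0$ with $a+b>0$, and let
$$h:=ah_D+bh_R,\qquad \si^2:=\int h^2\,d\mu.$$
As in \cite{pi}, we begin by turning degeneracy into an identity on the support.

\begin{proposition}\label{prop:h}
The function $h$ is Lipschitz, so that $\si^2=0$ iff $h=0$ on $S$. For some Lipschitz functions $\alpha$ and $\beta$ and all $u,v\in[0,1]$,
\begin{align}
h(u,v)&=aG(u,v)^2+2\int_{[0,u]\times[0,v]}G\,d(a\mu+b\la_2)+\alpha(u)+\beta(v),\label{eq:h}\\
\int_0^1h(u,t)\,dt&=(a+b)\int_0^1G(u,t)^2\,dt-3(aD+bR).\label{eq:mean}
\end{align}
If $aD+bR=0$, then $\si^2=0$.
\end{proposition}

\begin{proof}
Put $e_u(s):=\ind\{u\le s\}-s$. For $i\le4$,
$$\E\big(\Psi(s,t)\mid Z_i=(u,v)\big)=\tfrac12\big(e_u(s)e_v(t)+G(s,t)\big)G(s,t).$$
So \eqref{eq:si} gives
\begin{equation}\label{eq:explicit}
\begin{aligned}
h_D(u,v)&=2\int e_u(s)e_v(t)G(s,t)\,\mu(ds,dt)+G(u,v)^2-3D,\\
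h_R(u,v)&=2\iint e_u(s)e_v(t)G(s,t)\,ds\,dt\\
&\qquad+\int_0^1G(u,t)^2\,dt+\int_0^1G(s,v)^2\,ds-4R.
\end{aligned}
\end{equation}
Substituting $e_u(s)=1-s-\ind\{s<u\}$, and likewise for $e_v(t)$, yields \eqref{eq:h}. Each term there is Lipschitz because the marginals are uniform. Identity \eqref{eq:mean} follows from $\int_0^1e_v(t)\,dv=0$. Finally, $D=0$ implies that $G$, and hence $h_D$, vanishes $\mu$-almost everywhere, while $R=0$ implies that $G$ and $h_R$ vanish identically.
\end{proof}

Taking $u=0$ in \eqref{eq:mean} and using symmetry gives a first criterion, which already contains the theorem quoted from \cite{nwd}.

\begin{corollary}\label{cor:side}
If $S$ contains a side of the unit square, then $\si^2=0$ iff $aD+bR=0$.
\end{corollary}

For a general support we shall differentiate the identity $h=0$ with respect to $u$. The set $S$ may have empty interior or zero area, so this step needs justification.

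\begin{lemma}\label{lem:level}
Let $\varphi$ be a Lipschitz function on $[0,1]^2$. For almost every $u$, there are at most countably many $v$ such that $\varphi(u,v)=0$ while $\partial_u\varphi(u,v)$ exists and is nonzero.
\end{lemma}

\begin{proof}
Let $E_n$ be the set of zeros $(u,v)$ of $\varphi$ such that $|\varphi(u',v)|\ge|u'-u|/n$ whenever $|u'-u|\le1/n$. Each point in question belongs to some $E_n$. If $(u,v)$ and $(u',v')$ are in $E_n$ and $|u'-u|\le1/n$, then
$$|u'-u|\le n|\varphi(u',v)-\varphi(u',v')|\le n\operatorname{Lip}(\varphi)\,|v'-v|.$$
So the part of $E_n$ in a vertical strip of width $1/n$ lies on a graph $\{u=\chi(v)\}$, where $\chi$ is Lipschitz on $[0,1]$. By Banach's theorem \cite{ba}, a continuous function of bounded variation takes almost every value only finitely many times. Countably many such graphs cover $\bigcup_nE_n$.
\end{proof}

When $u\in A$ is fixed, we write
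$$\nu:=\mu_u,\qquad \omega:=a\nu+b\la_1,\qquad g(v):=G(u,v),\qquad w(v):=\nu([0,v])-v.$$
The functions $g$ and $w$ are continuous and vanish at $0$ and $1$.

\begin{lemma}\label{lem:section}
Suppose that $\si^2=0$. Then almost every $u\in A$ has the following properties.
\begin{enumerate}[\rm(i)]
\item $h(u,v)=0$ for all $v\in S_u$.
\item There is a constant $c$ such that the function $q(v):=c-\int_{[0,v]}g\,d\omega$ satisfies
\begin{equation}\label{eq:q}
q=agw\quad\text{on }S_u.
\end{equation}
\item $\nu(\{g=0,\ w\ne0\})=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
For almost every $u$, the closed set $\{v\colon(u,v)\in S\}$ has $\mu_u$-measure $1$ and thus contains $S_u$. This gives (i).

Let $\xi\ge0$ be a bounded Borel function. By Lebesgue's differentiation theorem, for almost every $u\in A$ we have
$$\partial_u\int_{[0,u]\times[0,v]}\xi\,d\mu=\int_{[0,v]}\xi(u,t)\,\nu(dt)$$
for all rational $v\in[0,1]$. The difference quotients on the left are nondecreasing in $v$, and the right side is continuous in $v$. So the formula holds for all $v\in[0,1]$. Apply it to $\xi=1$ and to the positive and negative parts of $G$, and use \eqref{eq:h}. For almost every $u\in A$ and all $v$, we get
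$$\partial_uG(u,v)=w(v),\qquad \partial_uh(u,v)=2\big(ag(v)w(v)-q(v)\big),$$
with $c:=-\alpha'(u)/2$. Countable sets are $\nu$-null, so Lemma~\ref{lem:level} with $\varphi=G$ gives (iii). With $\varphi=h$ it shows that $q=agw$ holds $\nu$-almost everywhere, and then on $S_u$ by continuity.
\end{proof}

Call $u\in A$ \emph{regular} if (i)--(iii) hold. For $\tau^*$ and a continuous density, the expression for $\partial_uh$ above is an integrated form of \cite[Lemma~A.1]{nwd}. The next lemma exploits the fact that $w$ can return to zero from below only through the support of $\nu$.

\begin{lemma}\label{lem:alt}
Let $u$ be regular. If $w\equiv0$, then $g\equiv0$ and $aD+bR=0$. Otherwise, after the reflection $v\mapsto1-v$ if necessary, there are $v_1<v_2$ such that
\begin{equation}\label{eq:alt}
w(v)<0,\qquad q(v)=\int_{(v,v_2)}g\,d\omega,\qquad \int_{(v,v_2)}g^2\,d\nu>0
\qquad\text{for all }v\in(v_1,v_2).
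\end{equation}
\end{lemma}

\begin{proof}
If $w\equiv0$, then $\nu=\la_1$ and $S_u=[0,1]$. So $q\equiv0$ by \eqref{eq:q}, whence $g\equiv0$. Also $h(u,\cdot)\equiv0$ by (i), and \eqref{eq:mean} gives $aD+bR=0$.

The reflection replaces $g(v)$, $w(v)$, $q(v)$ by $-g(1-v)$, $-w(1-v)$, $q(1-v)$ and preserves (i)--(iii). So, if $w\not\equiv0$, we may assume that $\{w<0\}$ is nonempty. Let $(v_1,v_2)$ be one of its components. Then $w(v_2)=0$, and
$$\nu\big((v,v_2)\big)=v_2-v-w(v)>0\qquad\text{for }v\in(v_1,v_2).$$
Together with (iii), this gives the last relation in \eqref{eq:alt}. It also shows that $v_2\in S_u$. Hence $q(v_2)=0$ by \eqref{eq:q}, which gives the middle relation.
\end{proof}

\begin{theorem}\label{th:D}
If $\la_1(A)>0$, then $\si_D^2=0$ iff $D=0$. If $\la_1(A)=1$, in particular if $(X,Y)$ has a density, then $\si_D^2=0$ iff $X$ and $Y$ are independent.
\end{theorem}

\begin{proof}
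Take $a=1$ and $b=0$. The ``if'' parts follow from Proposition~\ref{prop:h}. Suppose that $\si_D^2=0$, let $u$ be regular, and assume that \eqref{eq:alt} holds. The measure $\omega=\nu$ has no atoms and is concentrated on $S_u$. So, for $v\in(v_1,v_2)$, Fubini's theorem and \eqref{eq:q} give
\begin{equation}\label{eq:square}
q(v)^2=2\int_{(v,v_2)}qg\,d\omega=2a\int_{(v,v_2)}g^2w\,d\omega<0,
\end{equation}
which is absurd. By Lemma~\ref{lem:alt}, therefore, $D=0$ and $G(u,\cdot)\equiv0$. If $\la_1(A)=1$, the latter holds for almost every $u$, so that $G\equiv0$.
\end{proof}

The two statements of the theorem cannot be merged. Yanagimoto \cite{ya} found a dependent distribution with uniform marginals and $D=0$. Replace the restriction of $\la_2$ to $[0,\frac12]^2$ by a scaled copy of it. The resulting distribution is dependent and has $\la_1(A)\ge\frac12$ and $D=\si_D^2=0$.

Nor is it enough that the atoms of $\mu_u$ be small. Fix $m\ge1$, and let $T\colon[0,1]\to[0,1]$ be the linear interpolation of the values $0,1,0,1,\dots$ at the points $0,\frac1m,\dots,1$. Let $\mu$ be uniform on the set $\{T(u)+T(v)=1\}$, which consists of $m^2$ segments. Almost every $\mu_u$ has $m$ atoms of mass $1/m$. For $m=2$, this is the tilted square used in \cite{pi} as an example for Kendall's $\tau$.

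Let the superscript $0$ refer to the case $m=1$, and put $\theta:=\operatorname{sgn}T'$. Off the grid lines,
$$G(u,v)=m^{-2}\theta(u)\theta(v)\,G^0(Tu,Tv).$$
Moreover, $\sum_{s\in T^{-1}(x)}\theta(s)e_u(s)=e_{Tu}(x)$ for $x\in(0,1)\setminus\{Tu\}$, since both sides are step functions of $u$ with the same jumps and with mean zero. So \eqref{eq:explicit} yields $h(u,v)=m^{-4}h^0(Tu,Tv)$. For $m=1$ the statistics are non-random, so $h^0$ vanishes on the antidiagonal. Thus $\si_D^2=\si_R^2=\si_{\tau^*}^2=0$ for every $m$, although $D=m^{-4}/30$ and $R=m^{-4}/90$ are positive.

\section{Blum, Kiefer and Rosenblatt's $R$}

\begin{theorem}\label{th:R}
If $\la_1(A)>0$, in particular if $(X,Y)$ has a density, then $\si_R^2=0$ iff $X$ and $Y$ are independent.
\end{theorem}

\begin{proof}
Take $a=0$ and $b=1$, suppose that $\si_R^2=0$, and let $u$ be regular. The function $q$ has the derivative $-g$ and vanishes on $S_u$. This set has no isolated points, because $\nu$ has no atoms. Hence $g=0$ on $S_u$, which rules out \eqref{eq:alt}. By Lemma~\ref{lem:alt}, $R=0$, that is, $G\equiv0$. The converse is in Proposition~\ref{prop:h}.
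\end{proof}

\section{Bergsma and Dassios's $\tau^*$}
In this section $a=\frac12$ and $b=1$, so that $h_{\tau^*}=24h$, and $aD+bR=0$ iff $X$ and $Y$ are independent. Now $\omega$ also charges the gaps of $S_u$, where \eqref{eq:q} is not available. The preceding argument survives unless both the gaps of $S_u$ and the sign changes of $g$ accumulate at $v_2$.

\begin{theorem}\label{th:finite}
Suppose that each $u$ in some subset of $A$ of positive measure satisfies at least one of the following conditions:
\begin{enumerate}[\rm(a)]
\item $S_u$ is a finite union of intervals;
\item $[0,1]$ is a finite union of intervals on each of which $G(u,\cdot)$ is either nonnegative or nonpositive.
\end{enumerate}
Then $\si_{\tau^*}^2=0$ iff $X$ and $Y$ are independent.
\end{theorem}

\begin{proof}
Suppose that $\si_{\tau^*}^2=0$, and take a regular $u$ satisfying (a) or (b). By Lemma~\ref{lem:alt}, it suffices to rule out \eqref{eq:alt}. If \eqref{eq:alt} holds, then $S_u$ meets $(v,v_2)$ for every $v<v_2$. Under (a), it follows that $(v,v_2)\subseteq S_u$ for some $v\in(v_1,v_2)$, and \eqref{eq:square} is again a contradiction. Under (b), choose $v\in S_u\cap(v_1,v_2)$ so that $g$ does not change sign on $[v,v_2)$. If $g\ge0$ there, then $q(v)>0$ by \eqref{eq:alt}, whereas $q(v)=ag(v)w(v)\le0$ by \eqref{eq:q}. If $g\le0$ there, both inequalities are reversed.
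\end{proof}

\begin{corollary}\label{cor:finite}
Let $X$ and $Y$ be dependent and have a joint density. Then $\si_{\tau^*}^2>0$ if they are quadrant dependent, that is, if $G\ge0$ or $G\le0$. The same is true if the set where the density is positive meets every vertical line in a finite union of intervals, as convex and semialgebraic sets do.
\end{corollary}

To allow arbitrary supports, we use a different argument. We shall show that, if $\mu$ is bounded near a side, degeneracy forces that side to lie in $S$. The tool is a scale-invariant quantity which is monotone up to an integrable error, in the spirit of Weiss's formula for the obstacle problem \cite{we}.

Suppose that on $Q:=(0,\vp)\times(0,1)$ the measure $\mu$ has a Borel density $f$ with $0\le f\le M$. On $Q$, define
$$p(u,v):=\frac1u\int_0^uf(s,v)\,ds,\qquad y(u,v):=\int_0^uG(s,v)\big(f(s,v)+2\big)\,ds,$$
$$\ga:=\frac Gu,\qquad \eta:=\frac y{u^2},\qquad \Phi:=(\ga-\eta)^2+\tfrac12fp\ga^2.$$
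Since $|G|\le u$, the functions $p$, $\ga$ and $\eta$ are bounded. Also, $\partial_v\ga=p-1$ for almost every $v$. Below, $K$ denotes positive constants depending only on $M$, and integrals in $v$ are over $(0,1)$.

\begin{lemma}\label{lem:mono}
In this setting, $\si_{\tau^*}^2=0$ implies $\iint_Qu^{-1}\Phi\,du\,dv\le K$.
\end{lemma}

\begin{proof}
\emph{Step 1: the boundary values of $h$.}
Put $h_0(v):=h(0,v)$ and $\ell(u,v):=h(u,v)-h_0(v)$. By \eqref{eq:h} and \eqref{eq:mean}, for each $u<\vp$,
\begin{equation}\label{eq:l}
\partial_v\big(\ell-\tfrac12G^2\big)=y\quad\text{for almost all }v,
\qquad \int\ell\,dv=\tfrac32\int G^2\,dv.
\end{equation}
Thus $\partial_v\ell=uG(p-1)+y$. It follows that $|\partial_v\ell|\le Ku^2$, and then $|\ell|\le Ku^2$.

We have $h=0$ almost everywhere on $\{f>0\}$. The derivative of a Lipschitz function of one variable vanishes almost everywhere on each of its level sets, so $\partial_vh=0$ almost everywhere on $\{f>0\}$ as well. These two equations say that
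\begin{equation}\label{eq:onS}
\ell=-h_0\quad\text{and}\quad uG-y=upG+h_0'\qquad\text{almost everywhere on }\{f>0\}.
\end{equation}
They also show that $r(v):=|h_0(v)|+|h_0'(v)|\le Ku^2$ almost everywhere on $\{f>0\}$. Therefore
\begin{equation}\label{eq:error}
\iint_Q\frac{fr}{u^3}\,du\,dv
\le M\int_{\{r>0\}}r(v)\int_{\sqrt{r(v)/K}}^\infty\frac{du}{u^3}\,dv\le\frac{MK}2.
\end{equation}

\emph{Step 2: an integral identity.}
Let
$$N(u):=\int_0^u\!\!\int G^2(f+2)\,dv\,ds,\qquad \Delta(u):=\int_0^u\!\!\int fh_0\,dv\,ds.$$
For almost every $u$, the function $w=\partial_uG=\int_0^v(f(u,t)-1)\,dt$ vanishes at $v=0$ and $v=1$. Integrating by parts and using \eqref{eq:l} and \eqref{eq:onS}, we get
$$\int wy\,dv=-\int(f-1)\big(\ell-\tfrac12G^2\big)\,dv=\int fh_0\,dv+\tfrac12\int G^2(f+2)\,dv.$$
Since $\partial_u(Gy)=wy+G^2(f+2)$, integration in $u$ yields
\begin{equation}\label{eq:J}
\int Gy\,dv=\tfrac32N(u)+\Delta(u).
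\end{equation}

\emph{Step 3: monotonicity.}
The function
$$W(u):=\frac{N(u)}{2u^3}-\frac1{4u^4}\int y^2\,dv$$
is locally Lipschitz on $(0,\vp)$, and $|W|\le K$. Differentiate it, eliminate $N$ by \eqref{eq:J}, and then use \eqref{eq:onS}. For almost every $u$, this gives
\begin{align*}
W'(u)&=\int\Big(\frac{G^2(f+2)}{2u^3}-\frac{yG(f+2)}{2u^4}+\frac{y^2}{u^5}\Big)\,dv-\frac{3N(u)}{2u^4}\\
&=\int\Big(\frac{(uG-y)^2}{u^5}+\frac{fG\,(uG-y)}{2u^4}\Big)\,dv+\frac{\Delta(u)}{u^4}\\
&=\frac1u\int\Phi\,dv+\frac1{2u^3}\int f\ga h_0'\,dv+\frac{\Delta(u)}{u^4}.
\end{align*}
The absolute values of the last two terms have integrals over $(0,\vp)$ that are at most $\frac12$ and $\frac13$ times the left side of \eqref{eq:error}. For the first of them use $|\ga|\le1$, and for the second use Fubini's theorem. Since $\Phi\ge0$ and $W$ is bounded, the lemma follows.
\end{proof}

\begin{theorem}\label{th:bounded}
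If $\mu$ is bounded near a side, then $\si_{\tau^*}^2=0$ iff $X$ and $Y$ are independent.
\end{theorem}

\begin{proof}
By symmetry, we may work in the setting of Lemma~\ref{lem:mono}. Suppose that $\si_{\tau^*}^2=0$. Almost everywhere on $Q$ we have $u\,\partial_u\eta=f\ga+2(\ga-\eta)$ and $u\,\partial_up=f-p$. Hence
$$\frac u2\,\partial_u\big((\eta p)^2\big)+(\eta p)^2=\eta p^2\big(f\ga+2(\ga-\eta)\big)+fp\eta^2.$$
The right side is at most $K(|\ga-\eta|+fp|\ga|)\le K\sqrt\Phi$. Also, $(\ga p)^2\le(\eta p)^2+K\sqrt\Phi$. Integrate with respect to $u^{-1}du\,dv$ over $(\delta,\vp)\times(0,1)$. By Lemma~\ref{lem:mono} and the Cauchy--Schwarz inequality,
$$\int_\delta^\vp\!\!\int(\ga p)^2\,dv\,\frac{du}u\le K+K\sqrt{\log(\vp/\delta)}\qquad(0<\delta<\vp).$$
Next, $\int\ga^2(p-1)\,dv=\frac13\int\partial_v(\ga^3)\,dv=0$, and $p^2\ge1+2(p-1)$. So $\int\ga^2\,dv\le\int(\ga p)^2\,dv$, and
\begin{equation}\label{eq:log}
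\int_\delta^\vp\!\!\int\ga^2\,dv\,\frac{du}u\le K+K\sqrt{\log(\vp/\delta)}.
\end{equation}

Assume that the side $\{0\}\times[0,1]$ is not contained in $S$. Then $\mu([0,u_0]\times I)=0$ for some $u_0\in(0,\vp)$ and some interval $I$ of positive length. For $u<u_0$, the function $\ga(u,\cdot)$ has slope $-1$ on $I$, so that $\int\ga^2\,dv\ge\la_1(I)^3/12$. The left side of \eqref{eq:log} is then at least a positive multiple of $\log(u_0/\delta)$, which is impossible as $\delta\downarrow0$. Thus $S$ contains the side, and Corollary~\ref{cor:side} gives independence. The converse is in Proposition~\ref{prop:h}.
\end{proof}

We do not know whether $\tau^*$ can be degenerate for some dependent distribution with a density. In such an example, the density of $\mu$ would have to be unbounded near each of the four sides, and no side could lie in $S$. Moreover, for almost every $u$, the set $S_u$ would have infinitely many gaps and $G(u,\cdot)$ infinitely many sign changes.

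\section{Pattern frequencies}
Let $\pi$ be a permutation of $\{1,\dots,k\}$, where $k\ge2$. We say that $k$ points \emph{form the pattern} $\pi$ if the $i$th of them from the left is the $\pi(i)$th from the bottom, for each $i$. The frequency of $\pi$ is the proportion of the $k$-element subsets of the sample that form $\pi$. It is a $U$-statistic; denote its asymptotic variance in \eqref{eq:si} by $\si_\pi^2$.

\begin{theorem}\label{th:pattern}
If $\mu$ is bounded near a side, then $\si_\pi^2>0$ for every pattern $\pi$ of length $k\ge2$.
\end{theorem}

\begin{proof}
The symmetries of the square permute the patterns. So we may assume that $\mu$ has a density $f\le M$ on $Q=(0,\vp)\times(0,1)$. Let $H_i(z)$ be the probability that, with $Z_i$ replaced by $z$, the points $Z_1,\dots,Z_k$ are listed from left to right and form $\pi$. By \eqref{eq:si}, $\si_\pi^2=0$ iff $H:=\sum_iH_i$ is constant $\mu$-almost everywhere. Assume that this is the case.

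For $1\le i<k$, let $L_i(s;t,t')$ be the probability that
$$U_1<\dots<U_{i-1}<s<U_{i+2}<\dots<U_k$$
and that $(V_1,\dots,V_{i-1},t,t',V_{i+2},\dots,V_k)$ has distinct entries with rank vector $\pi$. Put $L_0:=L_k:=0$. As $u$ increases, the condition $U_{i-1}<u<U_{i+1}$ in the definition of $H_i(u,v)$ begins to hold at $u=U_{i-1}$ and ceases to hold at $u=U_{i+1}$. Conditioning on $Z_{i-1}$ and on $Z_{i+1}$, respectively, gives
$$H_i(u,v)=H_i(0,v)+\int_0^u\!\!\int\big(L_{i-1}(s;t,v)-L_i(s;v,t)\big)\,\mu_s(dt)\,ds.$$
In particular, $H(\cdot,v)$ is Lipschitz, so its derivative vanishes almost everywhere on each level set. Hence $\partial_uH=0$ holds $\mu$-almost everywhere on $Q$.

Divide $[0,1]$ into $m\ge2kM$ equal intervals, numbered from the bottom, and let $j(v)$ be the number of the interval containing $v$. Multiply the equation $\partial_uH=0$ by $j(v)$ and integrate with respect to $\mu_u(dv)$. For almost every $u<\vp$, we obtain
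\begin{equation}\label{eq:flux}
\sum_{i=1}^{k-1}\iint\big(j(t')-j(t)\big)L_i(u;t,t')\,\mu_u(dt)\,\mu_u(dt')=0.
\end{equation}
For $i\ge2$, the event defining $L_i(u;t,t')$ requires $U_1<u$, so the $i$th term is at most $mu$ in absolute value. We show that the first term does not become small.

For almost every $u<\vp$, at least $k$ of the intervals have $\mu_u$-mass at least $1/(2m)$. Otherwise the total mass would be at most $(k-1)M/m+\frac12<1$. There are only finitely many ways to choose $k$ intervals. So, for some choice $I_1<\dots<I_k$, the set
$$B:=\{u<\vp\colon\mu_u(I_l)\ge1/(2m)\text{ for }l=1,\dots,k\}$$
has positive measure in every neighborhood of $0$. Fix $u_0>0$ with $d:=\la_1(B\cap(u_0,\vp))>0$. Consider the event that $U_3<\dots<U_k$ all lie in $B\cap(u_0,\vp)$ and $V_l\in I_{\pi(l)}$ for all $l\ge3$. It shows that
$$L_1(u;t,t')\ge c_0:=\frac1{(k-2)!}\Big(\frac d{2m}\Big)^{k-2}
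\qquad\text{for }u<u_0,\ t\in I_{\pi(1)},\ t'\in I_{\pi(2)}.$$
Wherever $L_1>0$, the difference $j(t')-j(t)$ is zero or has the sign of $\pi(2)-\pi(1)$. So, for $u\in B\cap(0,u_0)$, the first term in \eqref{eq:flux} is at least $c_0/(2m)^2$ in absolute value. This contradicts \eqref{eq:flux} for small $u\in B$.
\end{proof}

\section{Uniform normal approximation}
Recall that the mutual information of $X$ and $Y$ is $\int f\log f\,d\la_2$ if $\mu$ has a density $f$, and is infinite otherwise.

\begin{corollary}\label{cor:unif}
Fix $M<\infty$ and $\delta>0$, and consider one of the following cases:
\begin{enumerate}[\rm(a)]
\item $\ka$ is $D$ or $R$, the mutual information is at most $M$, and $\ka\ge\delta$;
\item $\ka=\tau^*$, the measure $\mu$ has a density bounded by $M$, and $\ka\ge\delta$;
\item $\ka$ is the probability of a fixed pattern of length at least two, and $\mu$ has a density bounded by $M$.
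\end{enumerate}
Then $\si_\ka^2$ is bounded away from zero over the corresponding class of distributions. The Kolmogorov distance between the distribution of $\sqrt n(\ka_n-\ka)/\si_\ka$ and $N(0,1)$ is $O(n^{-1/2})$, uniformly over that class.
\end{corollary}

\begin{proof}
The measures with uniform marginals form a weakly compact set. On this set $\ka$ and $\si_\ka^2$ are continuous. Indeed, each is the expectation of a function of the ranks of finitely many independent points, and ties have probability zero. The bound on the density is preserved under weak limits. So is the bound on the mutual information, by the lower semicontinuity of relative entropy. Each class is therefore compact, and $\si_\ka^2$ is positive on it by Theorem~\ref{th:D}, \ref{th:R}, \ref{th:bounded} or~\ref{th:pattern}.

For a fixed bounded kernel, the Berry--Esseen theorem for $U$-statistics \cite[Theorem~3.1]{cs} bounds the Kolmogorov distance by a constant depending only on the kernel, multiplied by $\si_\ka^{-3}n^{-1/2}$. This gives the second statement.
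\end{proof}

\end{document}
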